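\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{hypothesis}[teo]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\calH}{\mathcal H}
\newcommand{\calU}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\tn}[1]{\|#1\|_{\mathbb S}}

\title[Lifting of L\'evy-driven Volterra processes]{Lifting of L\'evy-driven Volterra processes:\\ optimal feedback for regular data above the Cauchy threshold}
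\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the control of the drift of a scalar Volterra equation driven by an integrable L\'evy process, when control and noise enter through the same coefficient. The noise has either a Gaussian part or a density of small jumps which is infinitely larger than the Cauchy one, as for the stable processes of index $\alpha\in(1,2)$. The kernel is any bounded measurable function if the noise is square integrable. If the volatility does not depend on the state, no second moment is needed and the kernel may have a square integrable power singularity. We assume that the volatility and the controlled drift are bounded, and that the coefficients and the Hamiltonian satisfy second order bounds. We prove that the lifted value function has a Lipschitz gradient and is the unique mild solution of the HJB equation with this regularity. We then characterize the optimal controls and show that the closed loop equation has a unique strong solution. No change of measure is used. For noise of finite variation the value function can fail to be differentiable.
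\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equation; optimal control; L\'evy noise; Markovian lift; Bernstein method.

\section{Introduction}

The problem considered in this paper is the minimization of
\begin{equation}\label{J}
J(t,x,u)=\E\left[\int_t^T F(\tau,X^u_\tau,u_\tau)\,d\tau+G(X^u_T)\right],
\end{equation}
where $x$ is a given curve and $X^u$ solves the Volterra equation
\begin{equation}\label{X}
X^u_\tau=x(\tau)+\int_t^\tau K(\tau,s)\Big\{\beta(s,X^u_s)\,ds+\sigma(s,X^u_s)\big[R(s,X^u_s,u_s)\,ds+dL_s\big]\Big\}.
\end{equation}
Here $L$ is a real L\'evy process relative to a filtration $\mathbb F$ satisfying the usual conditions. The control $u$ ranges over the set $\mathbb A$ of predictable processes with values in a closed set $\calU\subset\R$. Such dynamics describe, for instance, a cash flow or a stock of goodwill which has memory and is exposed to sudden shocks.

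Di Nunno and Giordano \cite{DG} treat the case where $L$ is a Brownian motion and $K$ is a convolution kernel generated by a uniformly continuous semigroup on a UMD Banach space. They lift \eqref{X} to a Markov process and, following \cite{FT}, solve the \emph{Hamilton--Jacobi--Bellman} (HJB) equation in the mild sense. Their main theorem characterizes the optimal controls by a feedback law and gives a weak solution of the closed loop equation, unique in law. They leave L\'evy noise to future work.

The Brownian theory has since been extended in several ways. Possama\"i and Talbi \cite{PT} use viscosity solutions for regular kernels. Bolli and de Feo \cite{BdF} study mild solutions and optimal feedbacks for linear equations with additive noise and completely monotone kernels. Fontana \cite{Fon} solves the weak formulation for general singular kernels through a backward equation, with no differentiability of the data. For jump noise, Bonaccorsi and Confortola \cite{BC} consider completely monotone kernels and a control acting on the intensity of the jumps, so that the control is again a change of measure.

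A control in the drift of a pure jump equation is not a change of measure. If $L$ has no Gaussian part, the laws of $(L_s)$ and $(L_s+cs)$ are mutually singular for every $c\ne0$. Thus the backward equation and the Girsanov construction of the closed loop in \cite{DG} are both lost. For infinite dimensional problems of this kind there is a viscosity theory \cite{SZ}, which does not provide the gradient needed for a feedback. Bondi, Gozzi, Priola and Zabczyk \cite{BGPZ} obtain differentiable mild solutions for cylindrical stable noise of index in $(1,2)$, and leave verification to later work. They rely on a transition semigroup which is smoothing in all directions. In the lift of \eqref{X} the noise has rank one, and we have no such smoothing at our disposal.

Our main result, Theorem \ref{main}, solves \eqref{J}--\eqref{X} for integrable L\'evy processes which have a Gaussian part or whose small jumps dominate those of the Cauchy process in the sense of Hypothesis \ref{HN}. This covers the stable and tempered stable processes of every index $\alpha\in(1,2)$. The theorem goes beyond \cite{DG} in three further respects.
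\begin{itemize}
\item The kernel needs no semigroup representation and no continuity. For square integrable $L$ it can be any bounded measurable function, and $\sigma$ may depend on the state and vanish. If $\sigma$ does not depend on the state, we also cover $(\tau-s)^{H-1/2}$ for every $H>0$.
\item The gradient of the value function is Lipschitz continuous.
\item The closed loop equation has a pathwise unique strong solution. Hence the infimum of \eqref{J} is attained in $\mathbb A$, even when $\mathbb F$ is the filtration of the noise.
\end{itemize}
In exchange we assume that $\sigma$ is bounded and that $R$ is Lipschitz in the state, and we ask for one more derivative of the other data than \cite{DG} does. For less regular data with Brownian noise, our theorem therefore does not replace \cite{DG,Fon}. No convexity in the state is assumed. The range $\alpha>1$ is optimal up to its endpoint, which we do not settle: for noise of finite variation the value function need not be differentiable.

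The core of the proof is a bound on the Hessian of finite dimensional approximations which does not depend on the dimension. We use Bernstein's method. Its nonlocal versions are due to \cite{CDV,RTW}, and the interpolation inequality \eqref{interp} below is a vector valued variant of one used in \cite{RTW}; see also \cite{CV}. Those works concern operators which are elliptic in all directions. What is new here is that noise along one moving direction is enough to control the whole Hessian. We obtain this by subtracting a diagonal part from the Hessian and measuring the remainder in a time dependent Hilbert--Schmidt norm.

In Section 2 we state the hypotheses and describe the lift. In Section 3 we study the forward equation, prove the Hessian bound, and solve first the HJB equation and then the control problem. Section 4 contains a consumption problem and the example with noise of finite variation.

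\section{Preliminaries}

\subsection{The noise and the coefficients}
Throughout the paper $\E|L_1|<\infty$ and $\E L_1=0$; a nonzero mean can be moved into $\beta$. We denote by $a\ge0$ the variance of the Gaussian part of $L_1$ and by $\nu$ the L\'evy measure. For $r>0$, let $\ell(r)$ be the largest $c\geq0$ such that $\nu(dy)\ge c\,dy$ on at least one of the intervals $(0,r)$ and $(-r,0)$.

\begin{hypothesis}\label{HN}
Either $a>0$, or $\limsup_{r\downarrow0}r^2\ell(r)=\infty$.
\end{hypothesis}

If $\nu(dy)\ge c|y|^{-1-\alpha}dy$ near the origin, on one side at least, then $r^2\ell(r)\ge cr^{1-\alpha}$ for small $r$. So the hypothesis holds when $\alpha>1$.

\begin{hypothesis}\label{HK}
The kernel $K$ is Borel on $[0,T]^2$, vanishes for $\tau\le s$, and satisfies
\begin{equation}\label{Kbound}
|K(\tau,s)|\le C_K(\tau-s)^{-\kappa},\qquad s<\tau.
\end{equation}
Moreover, we are in one of the following two cases:
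\begin{itemize}
\item[(A)] $0\le\kappa<1/2$ and $\sigma$ does not depend on the state;
\item[(M)] $\kappa=0$ and $\E L_1^2<\infty$.
\end{itemize}
\end{hypothesis}

The liftable kernels of \cite{DG} are bounded, so they satisfy \eqref{Kbound} with $\kappa=0$. For $x,q\in\R$ we define the Hamiltonian
\[
\calH(t,x,q)=\inf_{u\in\calU}\big[F(t,x,u)+qR(t,x,u)\big],
\]
and we call $\Gamma(t,x,q)$ the set of minimizers. Primes denote derivatives in the state.

\begin{hypothesis}\label{HC}
The maps $\beta,\sigma,R,F,G$ are real valued and Borel, and the following hold.
\begin{itemize}
\item[i)] $\beta,\sigma,G$ are differentiable in $x$, and $\beta',\sigma',G'$ are bounded and Lipschitz in $x$, uniformly in $t$. The functions $\sigma$ and $\beta(\cdot,0)$ are bounded.
\item[ii)] $R$ is bounded, and Lipschitz in $x$ uniformly in $(t,u)$.
\item[iii)] There is a Borel map $\Gamma_0$ with $\Gamma_0(t,x,q)\in\Gamma(t,x,q)$ for all $(t,x,q)$.
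\item[iv)] $\calH(t,\cdot,\cdot)$ has a locally Lipschitz gradient and, wherever the derivatives exist,
\begin{gather*}
|\calH(t,0,0)|+|\calH_q|+|\calH_{qq}|\le C,\\
|\calH_x|+|\calH_{xq}|\le C(1+|q|),\qquad |\calH_{xx}|\le C(1+q^2).
\end{gather*}
\end{itemize}
\end{hypothesis}

For example, ii)--iv) hold if $\calU$ is a compact interval, $R=u$ and $F=F_1(t,x)+F_2(u)$, where $F_1$ satisfies the conditions imposed on $\beta$, and $F_2$ is continuous and strongly convex.

If $u\in\Gamma(t,x,q)$, the affine function $\bar q\mapsto F(t,x,u)+\bar qR(t,x,u)$ touches $\calH(t,x,\cdot)$ from above at $q$. Therefore
\begin{equation}\label{envelope}
R(t,x,u)=\calH_q(t,x,q)\qquad\text{for all }u\in\Gamma(t,x,q).
\end{equation}

\subsection{The lift}
We lift $X^u$ to its forward curve, as in \cite{VZ}; see also \cite{CT,GP}. The curve will live in a weighted $L^2$ space. Put $\eta=1$, $c_0=0$ in case (A), and $\eta=2$, $c_0=(1+\E L_1^2)\sup|\sigma'|^2$ in case (M). Let
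\[
\varepsilon=\frac1{64(1+c_0)},\qquad w(s)=\lambda e^{\lambda(T-s)}(T-s)^{-2\kappa},\quad 0\le s<T .
\]

\begin{lema}\label{weight}
For $\lambda$ large enough we have $w\ge1$ and $9C_K^2\le\varepsilon w$, and every kernel satisfying \eqref{Kbound} with $3C_K$ in place of $C_K$ also satisfies
\[
\int_s^TK(\tau,s)^2w(\tau)\,d\tau+K(T,s)^2\le\varepsilon w(s),\qquad 0\le s<T.
\]
\end{lema}

\begin{proof}
The first two claims follow from $w\ge\lambda T^{-2\kappa}$. With $h=T-s$, the left hand side of the third, divided by $w(s)$, is at most
\[
9C_K^2\left[\int_0^he^{-\lambda y}y^{-2\kappa}\Big(\frac h{h-y}\Big)^{2\kappa}dy+\frac1\lambda\right].
\]
Splitting the integral at $h/2$ bounds it by $C\lambda^{2\kappa-1}+Ch^{1-2\kappa}e^{-\lambda h/2}$. This is $O(\lambda^{2\kappa-1})$, uniformly in $h$.
\end{proof}

We fix such a $\lambda$. The weight $w$ is integrable, and it is bounded on $[0,T_1]$ for every $T_1<T$. We set
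\[
\mu(ds)=w(s)\,ds+\delta_T(ds),\qquad Y=L^2([0,T],\mu),\qquad k_s=K(\cdot,s)\in Y,
\]
and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $Y$. Then $\|k_s\|^2\le\varepsilon w(s)$. The initial curve can be any element of $Y$, and from now on it is denoted by $z$.

Let $\mathbb S_t$ be the Banach space of c\`adl\`ag adapted $Y$-valued processes $\Z$ on $[t,T]$ such that, for every $\tau$, $\Z_\tau=\Z_T$ a.e.\ on $(t,\tau)$, and
\[
\tn{\Z}:=\Big\|\sup_{t\le\tau\le T}\|\Z_\tau\|\Big\|_{L^\eta(\Omega)}<\infty .
\]
With $\Z\in\mathbb S_t$ we associate the real process $X_s=\Z_T(s)$, which is defined for a.e.\ $s$ and for $s=T$. Taking limits of averages of $\Z_T$ over $(s-\delta,s)$ gives a predictable version on $(t,T)$. We have
\begin{equation}\label{XZ}
\int_t^\tau X_s^2\,w(s)\,ds\le\|\Z_\tau\|^2,\qquad |X_T|\le\|\Z_T\| .
\end{equation}
Since $k_s$ vanishes on $[0,s]$, the stochastic Fubini theorem shows that \eqref{X}, required for $\mu$-a.e.\ $\tau\geq t$ and with $X^u1_{[t,T]}\in L^\eta(\Omega;Y)$, is equivalent to the following equation in $\mathbb S_t$:
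\begin{equation}\label{Zu}
\Z^u_\tau=z+\int_t^\tau k_s\Big\{\beta(s,X^u_s)\,ds+\sigma(s,X^u_s)\big[R(s,X^u_s,u_s)\,ds+dL_s\big]\Big\}.
\end{equation}

For a predictable $Y$-valued integrand $\phi$, deterministic in case (A), we shall use
\begin{equation}\label{doob}
\Big\|\sup_\tau\Big\|\int_t^\tau\phi_s\,dL_s\Big\|\Big\|_{L^\eta(\Omega)}\le C\,\Big\|\Big(\int_t^T\|\phi_s\|^2ds\Big)^{1/2}\Big\|_{L^\eta(\Omega)} .
\end{equation}
In case (M) this is Doob's inequality, with $C=2(\E L_1^2)^{1/2}$. In case (A) one first separates the compensated jumps of size larger than one, which have integrable variation.

\section{The optimal control problem}

We now minimize $J$ subject to \eqref{Zu}. Hypotheses \ref{HN}, \ref{HK} and \ref{HC} are in force in the whole section. Write $\partial_k$ for the derivative in the direction $k=k_t$. Formally, the HJB equation is
\begin{equation}\label{HJB}
\partial_tv+\mathcal L_tv+\calH\big(t,z(t),\sigma\partial_kv\big)=0,\qquad v(T,z)=G(z(T)),
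\end{equation}
where $\beta$ and $\sigma$ are evaluated at $(t,z(t))$ and
\begin{gather*}
\mathcal L_tf=\beta\,\partial_kf+\frac a2\sigma^2\partial_k^2f+\int_\R\big[\Delta_yf-y\sigma\partial_kf\big]\nu(dy),\\
\Delta_yf(z)=f(z+y\sigma k)-f(z).
\end{gather*}
After studying the forward equation in Section \ref{s:forward}, we solve a finite dimensional version of \eqref{HJB} in Section \ref{s:approx} and estimate its solution in Section \ref{s:est}. We pass to the limit in Section \ref{s:HJB} and return to the control problem in Section \ref{s:control}.

\subsection{The lifted forward equation}\label{s:forward}
Let $b(s,x,z)$ be a real predictable random field such that $b(\cdot,0,0)$ is bounded and
\begin{equation}\label{blip}
|b(s,x,z)-b(s,\bar x,\bar z)|\le C\sqrt{w(s)}\,\big(|x-\bar x|+\|z-\bar z\|\big).
\end{equation}
By \eqref{XZ} and \eqref{doob}, the formula
\[
\Phi(\Z)_\tau=z+\int_t^\tau k_s\big[b(s,X_s,\Z_s)\,ds+\sigma(s,X_s)\,dL_s\big]
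\]
defines a map of $\mathbb S_t$ into itself.

\begin{prop}\label{forward}
The map $\Phi$ has a unique fixed point $\Z$, and
\begin{equation}\label{stab}
\tn{\bar\Z-\Z}\le C\,\tn{\bar\Z-\Phi(\bar\Z)}\qquad\text{for all }\bar\Z\in\mathbb S_t .
\end{equation}
In particular $\tn\Z\le C(1+\|z\|)$, and $\Z$ is Lipschitz in $z$. If $b$ is deterministic, then $\Z$ is adapted to the augmented filtration of $L_\cdot-L_t$, and its law does not depend on the stochastic basis.
\end{prop}

\begin{proof}
Take $\Z,\bar\Z\in\mathbb S_t$. Let $e(s)$ be the $L^\eta$ norm of $\sup_{\tau\le s}\|\Z_\tau-\bar\Z_\tau\|$, and let $e_\Phi(s)$ be the same quantity for their images. By \eqref{XZ} and \eqref{blip}, the drift on an interval $[s,\bar s]$ contributes at most $C(\int_s^{\bar s}w)^{1/2}e(\bar s)$ to $e_\Phi$. The noise contributes nothing in case (A), and at most $2\sqrt{c_0\varepsilon}\,e(\bar s)\le e(\bar s)/4$ in case (M). Hence there are a finite partition $(s_j)$ of $[t,T]$ and a constant $C_*$ such that
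\[
e_\Phi(s_1)\le\tfrac12e(s_1),\qquad e_\Phi(s_j)\le C_*e(s_{j-1})+\tfrac12e(s_j)\quad(j\ge2).
\]
So $\Phi$ is a contraction of ratio $3/4$ for the equivalent norm $\sum_{j\ge1}(4C_*)^{-j}e(s_j)$. This gives the fixed point and \eqref{stab}. The last assertion is inherited from the Picard iterates.
\end{proof}

The choice $b=\beta+\sigma R(\cdot,\cdot,u)$ shows that \eqref{Zu} is well posed for every $u\in\mathbb A$. Since $F(t,x,u)\ge\calH(t,x,0)\ge-C(1+|x|)$, the cost $J$ is well defined in $(-\infty,\infty]$. The fixed point for $b=\beta$ is called the \emph{uncontrolled process}. It is Markov, by uniqueness, continuity in $z$ and independence of the increments of $L$.

\subsection{A finite dimensional approximation}\label{s:approx}
Let $n$ run through the powers of $2$. Put $t_j=jT/n$, $I_j=[t_j,t_{j+1})$ for $0\le j<n$, and $I_n=\{T\}$. Let $Y_n\cong\R^{n+1}$ be the space of curves taking a constant value $z_j$ on each $I_j$, and let $\Pi_n$ be the orthogonal projection of $Y$ onto $Y_n$. We approximate the data as follows.

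The kernel $K^n$ equals the Lebesgue average of $K$ on $I_j\times I_i$ when $j>i$, and is zero elsewhere. For $j=n$ the average is taken in the second variable only. Then $K^n$ satisfies \eqref{Kbound} with constant $3C_K$, so Lemma \ref{weight} applies to it. Lebesgue's differentiation theorem and dominated convergence give $\int_0^T\|k^n_s-k_s\|^2ds\to0$.

In $\beta,\sigma,G,\calH$ we replace $x$ by $n\tanh(x/n)$, mollify at scale $1/n$ in $(x,q)$, and average in time over each $I_i$, $i<n$. The resulting functions satisfy i) and iv) of Hypothesis \ref{HC} uniformly in $n$, and $\sup|\sigma'|$ is not increased. They are smooth and, for $q$ in bounded sets, bounded together with all their derivatives. For a.e.\ $t$ they converge to the original functions for all $(x,q)$.

The process $L^n$ is obtained from $L$ by removing the compensated jumps of size larger than $n$ and adding an independent Brownian motion of variance $1/n$, on an extension of the probability space. It has moments of all orders, and $\E(L^n_1)^2\le1+\E L_1^2$. Estimate \eqref{doob} holds for $L^n$ uniformly in $n$. It also holds for $L-L^n$, with a constant tending to zero.

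Let $\Z$ be the uncontrolled process started at $(t,z)$, and let $\Z^n$ be the uncontrolled process for the new data, started at $(t,\Pi_nz)$. The latter takes values in $Y_n$, and for $s\in I_i$ the variable $X^n_s$ is its $i$-th coordinate. The proof of Proposition \ref{forward} applies to the corresponding maps $\Phi^n$ with uniform constants. By dominated convergence,
\begin{equation}\label{Znconv}
\tn{\Z-\Z^n}\le C\,\tn{\Phi(\Z)-\Phi^n(\Z)}\longrightarrow0 .
\end{equation}

\begin{lema}\label{smooth}
Equation \eqref{HJB} on $Y_n$, with the approximating data, has a solution $v^n$ which is continuous in $t$, and of class $C^1$ in $t$ on each $I_i$, with values in $C^m_b(Y_n)$ for every $m$.
\end{lema}

\begin{proof}
We argue backwards over the intervals $I_i$. On $I_i$ the direction $k$ is constant and its $i$-th coordinate is zero, while the coefficients depend only on $z_i$. So $\mathcal L_t$ is the generator of
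\[
S_hf(z)=\E f\big(z+k[\beta^n(z_i)h+\sigma^n(z_i)L^n_h]\big).
\]
These operators are bounded on each $C^m_b$, uniformly in $h\le T$. Integration by parts in the Gaussian part of $L^n_h$ gives
\[
\|\sigma^n\partial_kS_hf\|_{C^m_b}\le C_{m,n}h^{-1/2}\|f\|_{C_b^m}.
\]
Consider the Picard iterates for
\[
v^n(t)=S_{t_{i+1}-t}v^n(t_{i+1})+\int_t^{t_{i+1}}S_{s-t}\,\calH^n\big(s,z_i,\sigma^n\partial_kv^n(s)\big)\,ds .
\]
They converge uniformly, together with $q=\sigma^n\partial_kv^n$, because $\calH^n$ is Lipschitz in $q$. A derivative of order $m$ of $\calH^n(s,z_i,q(z))$ equals $\calH^n_q$ times the same derivative of $q$, plus terms involving lower derivatives of $q$. By induction on $m$ and the singular Gronwall lemma, the iterates are bounded in every $C^m_b$. The limit is therefore smooth in $z$ and solves the equation classically.
\end{proof}

\subsection{Estimates independent of the dimension}\label{s:est}
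We extend $v^n$ to $Y$ by $v^n(t,z)=v^n(t,\Pi_nz)$. The next result is the only place where Hypothesis \ref{HN} is used.

\begin{prop}\label{key}
There is a constant $C$, independent of $n$, such that for all $t\in[0,T]$ and $z,\bar z\in Y$,
\[
\|\nabla v^n(t,z)\|\le C,\qquad\|\nabla v^n(t,z)-\nabla v^n(t,\bar z)\|\le C\|z-\bar z\| .
\]
\end{prop}

\begin{proof}
We drop the index $n$; no constant below depends on it. Given $t<T$, the letter $i$ denotes the index with $t\in I_i$. The coordinates of the direction $k$ are denoted by $k_j$, and $k_j=0$ for $j\le i$. The derivatives of $\calH$ are evaluated at $(t,z_i,\sigma\partial_kv)$. The linearized operator is
\[
\M=\partial_t+\mathcal L_t+\calH_q\,\sigma\partial_k .
\]
It is the space-time generator of an SDE with Lipschitz coefficients. It\^o's formula thus gives the following maximum principle for the bounded smooth functions used below:
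\begin{equation}\label{MP}
\M\Psi\ge-g(s)\text{ on }[t,\bar t\,]\times Y_n\quad\Longrightarrow\quad\sup_z\Psi(t,z)\le\sup_z\Psi(\bar t,z)+\int_t^{\bar t}g(s)\,ds .
\end{equation}

Put $m_j(t)=\mu(I_j)+\mu(I_j\cap[t,T])$. Then $\mu(I_j)\le m_j\le2\mu(I_j)$ and $\partial_tm_j=-\delta_{ij}w$. For vectors $f$ and symmetric matrices $V$ we use the time dependent norms
\[
|f|^2=\sum_j\frac{f_j^2}{m_j},\qquad|V|^2=\sum_{j,l}\frac{V_{jl}^2}{m_jm_l}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{weight},
\begin{equation}\label{CS}
\Big|\sum_jf_jk_j\Big|^2\le2\varepsilon w|f|^2,\qquad|Vk|^2\le2\varepsilon w|V|^2 .
\end{equation}
For a scalar, vector or matrix valued function $f$, let
\[
\D(f)=a\sigma^2|\partial_kf|^2+\int|\Delta_yf|^2\,\nu(dy).
\]
For scalar $f$ we have $\M f^2=2f\M f+\D(f)$. Hence, if $\M f_j+\delta_{ij}g=0$ for all $j$, then
\begin{equation}\label{vec}
\M|f|^2=\D(f)-\frac{2f_ig}{m_i}+\frac{wf_i^2}{m_i^2}\ \ge\ \D(f)-\frac{g^2}w .
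\end{equation}
Finally, the first and second derivatives of $\mathcal L_tf$ with respect to the parameter $\sigma$ are
\begin{align*}
\B f&=a\sigma\partial_k^2f+\int y\,\Delta_y(\partial_kf)\,\nu(dy),\\
\B'f&=a\partial_k^2f+\int y^2\,\partial_k^2f(z+y\sigma k)\,\nu(dy).
\end{align*}
They will always be multiplied by a derivative of $\sigma$, so they matter only in case (M). The Cauchy--Schwarz inequality gives
\begin{equation}\label{Bbound}
|\sigma'\B f|^2\le c_0\,\D(\partial_kf).
\end{equation}

\smallskip
\emph{Step 1: the gradient.} Let $p_j=\partial v/\partial z_j$. Differentiation of \eqref{HJB} gives
\begin{equation}\label{peq}
\M p_j+\delta_{ij}\pi=0,\qquad\pi=\calH_x+(\beta'+\calH_q\sigma')\partial_kv+\sigma'\B v .
\end{equation}
By \eqref{CS}, $|\partial_kv|^2\le2\varepsilon w|p|^2$ and $\D(\partial_kv)\le2\varepsilon w\D(p)$. Together with \eqref{Bbound}, this yields $\pi^2/w\le C(1+|p|^2)+4c_0\varepsilon\D(p)$. By \eqref{vec},
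\[
\M|p|^2\ge\tfrac12\D(p)-C(1+|p|^2).
\]
At time $T$ the only nonzero coordinate of $p$ is $p_n=G'$. From \eqref{MP} and Gronwall's lemma we conclude that
\begin{equation}\label{pbound}
|p|\le C,\qquad|\partial_kv|\le C\sqrt w,\qquad\M|p|^2\ge\tfrac12\D(p)-C .
\end{equation}

\smallskip
\emph{Step 2: splitting the Hessian.} Let $A_{jl}=\partial^2v/\partial z_j\partial z_l$ and $\xi=\sigma\partial_kp=\sigma Ak$. Differentiation of \eqref{peq} gives
\[
\M A_{jl}+\delta_{ij}\rho_l+\delta_{il}\rho_j+\delta_{ij}\delta_{il}\,c+\calH_{qq}\,\xi_j\xi_l=0,
\]
where
\begin{align*}
\rho&=\gamma\,\partial_kp+\sigma'\B p,\qquad\gamma=\beta'+\calH_q\sigma'+\sigma\big(\calH_{xq}+\calH_{qq}\sigma'\partial_kv\big),\\
c&=\calH_{xx}+2\calH_{xq}\sigma'\partial_kv+\calH_{qq}(\sigma'\partial_kv)^2+(\beta''+\calH_q\sigma'')\partial_kv+\sigma''\B v+(\sigma')^2\B'v .
\end{align*}
The term $c$ produces a multiplication operator on $Y$, whose Hilbert--Schmidt norm need not stay bounded as $n\to\infty$. We therefore remove it. Let $d=(d_j)$ solve the linear equations
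\[
\M d_j+\delta_{ij}c=0,\qquad d_j(T)=0 .
\]
Smooth solutions are constructed as in Lemma \ref{smooth}, and \eqref{MP} gives
\begin{equation}\label{dbound}
|d_j|\le\int_{I_j}\sup_z|c(s,z)|\,ds .
\end{equation}
Define
\[
V_{jl}=A_{jl}-\delta_{jl}d_j,\quad U=(V,d),\quad|U|^2=|V|^2+|d|^2,\quad\N(t)=\sup_z|U(t,z)| .
\]
The function $\N$ is continuous, and $\N(T)\le\sup|G''|$.

We claim that
\begin{equation}\label{split}
\partial_kp=\mathcal KU+e,\qquad|\mathcal K|^2\le4\varepsilon w,\qquad|e|^2\le Cw,\qquad e=0\text{ in case (M)},
\end{equation}
where $\mathcal K$ is a linear map independent of $z$ and $|\mathcal K|$ is its operator norm, and that
\begin{equation}\label{cbound}
|c|\le Cw\,(1+\N).
\end{equation}
Indeed, $\partial_kp=Vk+(d_jk_j)_j$. In case (M) we take this whole expression as $\mathcal KU$, and use \eqref{CS} and $k_j^2\le9C_K^2\le\varepsilon w$. It follows that $|\B v|+|\B'v|\le C\sup_z|\partial_k^2v|\le Cw\N$, because $\sigma$ is bounded and $\int y^2\nu(dy)\le C$. The other terms of $c$ are at most $Cw$ by \eqref{pbound}. In case (A) only those other terms are present, so $|c|\le Cw$, and $|d_j|\le C\mu(I_j)$ by \eqref{dbound}. We then take $\mathcal KU=Vk$ and $e=(d_jk_j)_j$, for which $|e|^2\le C\|k\|^2\le Cw$. This proves the claim.

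\smallskip
\emph{Step 3: an inequality for $U$.} Let $V_i$ be the $i$-th row of $V$. Since $V$ is symmetric, the computation in \eqref{vec} gives
\begin{align*}
\M|V|^2&\ge\D(V)-\frac{4|V_i||\rho|}{m_i}+\frac{2w|V_i|^2}{m_i^2}-C|V||\xi|^2\\
&\ge\D(V)-\frac{2|\rho|^2}w-C|V||\xi|^2 .
\end{align*}
We have $|\gamma|\le C\sqrt w$. In case (M), \eqref{split} gives $\D(\partial_kp)\le4\varepsilon w\D(U)$. By \eqref{Bbound} and \eqref{split}, in both cases,
\[
\frac{2|\rho|^2}w\le Cw(1+|U|^2)+16c_0\varepsilon\,\D(U).
\]
Moreover $\M|d|^2\ge\D(d)-c^2/w$ by \eqref{vec}. Adding the inequalities for $V$ and $d$, and using \eqref{cbound}, we obtain
\begin{equation}\label{Uineq}
\M|U|^2\ge\tfrac12\D(U)-Cw\,(1+\N^2)-C|U||\xi|^2 .
\end{equation}
By \eqref{split}, $|\xi|^2\le Cw(1+\N^2)$. Hence \eqref{MP} yields
\[
\N(t)^2\le C+C\int_t^Tw(s)\big(1+\N(s)^2\big)^{3/2}ds .
\]
As $w$ is integrable, there are $T_1<T$ and $N_1$, independent of $n$, with $\N\le N_1$ on $[T_1,T]$.

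\smallskip
\emph{Step 4: interpolation along the jumps.} We show that there are pairs $(N,\Lambda)$, independent of $n$ and with both entries arbitrarily large, for which
\begin{equation}\label{interp}
|\xi|^2\le\frac{6N}\Lambda\,\D(p)+\frac{Cw}{N\Lambda}\,\D(U)+Cw ,
\end{equation}
with $C$ independent of $(N,\Lambda)$. If the original noise has Gaussian variance $a>0$, then $|\xi|^2\le\D(p)/a$. In this case we take any $N$ and $\Lambda=6aN$.

Otherwise take $r\le1$ with $\ell(r)>0$. We may assume that $\nu(dy)\ge\ell(r)dy$ on $(0,r)$, the other side being symmetric. Let $\phi(y)=p(t,z+y\sigma k)$. Since $k_i=0$, the coefficient $\sigma$ is constant on this line, so that $\phi'(y)=\xi(t,z+y\sigma k)$. Square the identity
\[
y\phi'(0)=\phi(y)-\phi(0)-\int_0^y\big(\phi'(\bar y)-\phi'(0)\big)\,d\bar y
\]
and integrate over $(0,r)$. This gives
\[
\frac{r^3}3|\xi|^2\le2\int_0^r|\Delta_yp|^2dy+r^2\int_0^r|\Delta_y\xi|^2dy .
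\]
By \eqref{split}, $|\Delta_y\xi|^2\le Cw(|\Delta_yU|^2+1)$. Therefore
\[
|\xi|^2\le\frac6{r^3\ell(r)}\D(p)+\frac{Cw}{r\ell(r)}\D(U)+Cw .
\]
This is \eqref{interp} with $N=1/r$ and $\Lambda=r^2\ell(r)$. By Hypothesis \ref{HN}, both can be made as large as we wish.

\smallskip
\emph{Step 5: the bound on $[0,T_1]$.} On this interval $w$ is bounded. Suppose that $\N\le N$ on some interval $[t_*,T_1]$. There \eqref{Uineq} and \eqref{interp} give
\[
\M|U|^2\ge\Big(\frac12-\frac{C_1}\Lambda\Big)\D(U)-\frac{C_1N^2}\Lambda\D(p)-C_1(1+\N^2),
\]
where $C_1$ does not depend on $n,N,\Lambda,t_*$. Take $\Lambda\ge2C_1$, and put
\[
\zeta=2C_1N^2/\Lambda,\qquad\Psi=|U|^2+\zeta|p|^2 .
\]
By \eqref{pbound} the terms in $\D(p)$ cancel, and $\M\Psi\ge-C(1+\zeta+\sup_z\Psi)$. Also $\Psi(T_1,\cdot)\le N_1^2+C\zeta$. By \eqref{MP} and Gronwall's lemma,
\[
\N^2\le C_2\big(1+N^2/\Lambda\big)\qquad\text{on }[t_*,T_1],
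\]
where $C_2$ is again independent of $n,N,\Lambda,t_*$.

Now fix a pair from Step 4 with $N>N_1$, $N^2\ge4C_2$ and $\Lambda\ge\max(2C_1,4C_2)$. Then $\N\le N$ on $[t_*,T_1]$ implies $\N\le N/\sqrt2$ on the same interval. Since $\N$ is continuous and $\N(T_1)<N$, it follows that $\N\le N$ on $[0,T]$.

To conclude, \eqref{dbound} and \eqref{cbound} now give $|d_j|\le C\mu(I_j)$ in both cases. Thus, for $h,\bar h\in Y_n$,
\[
\Big|\sum_jp_jh_j\Big|\le\sqrt2\,|p|\,\|h\|,\qquad\Big|\sum_{j,l}A_{jl}h_j\bar h_l\Big|\le(2|V|+C)\,\|h\|\,\|\bar h\| .
\]
As $\Pi_n$ is a contraction, the proof is complete.
\end{proof}

\subsection{The HJB equation}\label{s:HJB}
Let $\mathcal C$ be the class of continuous functions $\varphi:[0,T]\times Y\to\R$ which are Fr\'echet differentiable in $z$, with a gradient that is bounded and Lipschitz in $z$, uniformly in $t$. For $\varphi\in\mathcal C$ and $h\in Y$, the function $\langle\nabla\varphi,h\rangle$ is jointly continuous, being a uniform limit of difference quotients. We set
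\[
q^\varphi(s,x,z)=\sigma(s,x)\,\langle\nabla\varphi(s,z),k_s\rangle .
\]
Then $|q^\varphi|\le C\sqrt w$. By Hypothesis \ref{HC}, the three functions $q^\varphi$, $\calH(s,x,q^\varphi)$ and $\calH_q(s,x,q^\varphi)$ satisfy \eqref{blip}.

\begin{defin}
A \emph{mild solution} of \eqref{HJB} is a function $\varphi\in\mathcal C$ such that, for all $(t,z)$,
\begin{equation}\label{mild}
\varphi(t,z)=\E\left[G(X_T)+\int_t^T\calH\big(s,X_s,q^\varphi(s,X_s,\Z_s)\big)\,ds\right],
\end{equation}
where $\Z$ is the uncontrolled process started at $(t,z)$.
\end{defin}

This is the variation of constants formula used in \cite{DG,FT}. We keep the time integral inside the expectation because $z(s)$ is defined only for a.e.\ $s$.

\begin{teo}\label{exist}
Under Hypotheses \ref{HN}, \ref{HK} and \ref{HC}, equation \eqref{HJB} has a mild solution.
\end{teo}

\begin{proof}
Let $q^n_s=\sigma^n(s,X^n_s)\langle\nabla v^n(s,\Z^n_s),k^n_s\rangle$, so that $|q^n_s|\le C\sqrt{w(s)}$. For $t\le\bar t$, It\^o's formula gives
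\begin{equation}\label{ito}
v^n(t,z)=\E\left[v^n(\bar t,\Z^n_{\bar t})+\int_t^{\bar t}\calH^n(s,X^n_s,q^n_s)\,ds\right].
\end{equation}
We have $|\calH^n(s,x,q)|\le C(1+|x|+|q|)$. By \eqref{XZ}, \eqref{doob} and Proposition \ref{key},
\[
|v^n(t,z)-v^n(\bar t,z)|\le C(1+\|z\|)\Big(\int_t^{\bar t}w(s)\,ds\Big)^{1/2}.
\]
So the $v^n$ are equicontinuous and pointwise bounded on the separable space $[0,T]\times Y$. A subsequence converges pointwise to a continuous function $v$.

Fix $(t,z)$ and let $P$ be a weak limit point of $\nabla v^n(t,z)$. Proposition \ref{key} gives
\[
|v(t,z+h)-v(t,z)-\langle P,h\rangle|\le C\|h\|^2,\qquad h\in Y.
\]
Hence $v$ is Fr\'echet differentiable in $z$, and $\nabla v^n\to\nabla v$ weakly at every point. The bounds of Proposition \ref{key} pass to weak limits, so $v\in\mathcal C$.

By \eqref{Znconv}, the uniform Lipschitz bound on $\nabla v^n$ and the strong convergence of $k^n$, the processes $q^n_s$ converge to $q^v(s,X_s,\Z_s)$ in measure. They converge in $L^1(ds\otimes\mathbb P)$ by domination. For $|q|\le C\sqrt w$, the functions $\calH^n$ are Lipschitz in $x$ with constant $C\sqrt w$ and in $q$ with constant $C$. Using \eqref{XZ} and dominated convergence, we can therefore let $n\to\infty$ in \eqref{ito} with $\bar t=T$. This gives \eqref{mild}.
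\end{proof}

\subsection{Solution of the control problem}\label{s:control}
Formula \eqref{mild} involves only the uncontrolled process. The next lemma transfers it to controlled processes, and so takes the place of Girsanov's theorem. The proof applies the drift in small impulses at deterministic times.

\begin{lema}\label{drift}
Let $\varphi$ be a mild solution and $u\in\mathbb A$, and put $q_s=q^\varphi(s,X^u_s,\Z^u_s)$. Then
\begin{equation}\label{fund}
J(t,z,u)=\varphi(t,z)+\E\int_t^T\big[F(s,X^u_s,u_s)+q_sR(s,X^u_s,u_s)-\calH(s,X^u_s,q_s)\big]ds .
\end{equation}
\end{lema}

\begin{proof}
The process $g_s=\sigma(s,X^u_s)R(s,X^u_s,u_s)$ is bounded, and $\Z^u$ is the fixed point of $\Phi$ for $b=\beta(s,x)+g_s$. Take a partition $t=s_0<\dots<s_m=T$. For $s\in[s_{j-1},s_j)$ put $s^+=s_j$, and let
\[
\hat k_s=k_s1_{[s^+,T]},\qquad h_{s_j}=\int_{s_{j-1}}^{s_j}\hat k_s\,g_s\,ds .
\]
Let $\hat\Z$ start from $z$, follow the uncontrolled dynamics between the points of the partition, and receive the additional jump $h_{s_j}$ at time $s_j$. Since $h_{s_j}$ is $\mathcal F_{s_j}$-measurable and vanishes on $[0,s_j)$, we have $\hat\Z\in\mathbb S_t$. Moreover,
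\[
\hat\Z_\tau-\Phi(\hat\Z)_\tau=\sum_{j\ge1,\ s_j\le\tau}h_{s_j}-\int_t^\tau k_sg_s\,ds .
\]
As the mesh tends to zero, $\hat k_s\to k_s$ in $Y$ for each $s<T$. So the right hand side and $\max_j\|h_{s_j}\|$ tend to zero, uniformly in $(\tau,\omega)$. By \eqref{stab}, $\tn{\hat\Z-\Z^u}\to0$.

Write $\hat\calH_s=\calH(s,\hat X_s,q^\varphi(s,\hat X_s,\hat\Z_s))$. Formula \eqref{mild} and the Markov property give
\[
\E\,\varphi(s_{j-1},\hat\Z_{s_{j-1}})=\E\left[\varphi(s_j,\hat\Z_{s_j}-h_{s_j})+\int_{s_{j-1}}^{s_j}\hat\calH_s\,ds\right].
\]
Summing over $j$, we find
\begin{align*}
\varphi(t,z)={}&\E\left[G(\hat X_T)+\int_t^T\hat\calH_s\,ds\right]\\
&-\E\int_t^T\!\!\int_0^1g_s\,\big\langle\nabla\varphi(s^+,\hat\Z_{s^+}-\theta h_{s^+}),\hat k_s\big\rangle\,d\theta\,ds .
\end{align*}
The first expectation converges to $\E[G(X^u_T)+\int_t^T\calH(s,X^u_s,q_s)ds]$, by \eqref{XZ} and \eqref{blip}. The integrand in the second is bounded by $C\sqrt{w(s)}$. Since $\Z^u$ is right continuous and $\nabla\varphi$ is weakly continuous, it converges in probability to
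\[
g_s\langle\nabla\varphi(s,\Z^u_s),k_s\rangle=q_sR(s,X^u_s,u_s).
\]
Passing to the limit and adding the running cost gives \eqref{fund}.
\end{proof}

\begin{teo}\label{main}
Assume Hypotheses \ref{HN}, \ref{HK} and \ref{HC}, and let $v(t,z)=\inf_{u\in\mathbb A}J(t,z,u)$.
\begin{itemize}
\item[i)] The function $v$ is continuous. It is Fr\'echet differentiable in $z$, with a gradient that is bounded and Lipschitz in $z$, uniformly in $t$. It is the unique mild solution of \eqref{HJB} in the class $\mathcal C$, and it does not depend on the stochastic basis.
\item[ii)] For every $(t,z)\in[0,T]\times Y$, a control $u\in\mathbb A$ is optimal if and only if
\[
u_s\in\Gamma\big(s,X^u_s,q^v(s,X^u_s,\Z^u_s)\big)\qquad ds\otimes\mathbb P\text{-a.e.}
\]
\item[iii)] For every $(t,z)$, the closed loop equation
\begin{equation}\label{CL}
\left\{
\begin{aligned}
\Z_\tau&=z+\int_t^\tau k_s\Big\{\beta(s,X_s)\,ds+\sigma(s,X_s)\big[R(s,X_s,\hat u_s)\,ds+dL_s\big]\Big\},\\
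\hat u_s&=\Gamma_0\big(s,X_s,q^v(s,X_s,\Z_{s-})\big)
\end{aligned}
\right.
\end{equation}
has a pathwise unique solution in $\mathbb S_t$. This solution is adapted to the augmented filtration of $L$, and it is unique in law. The control $\hat u$ belongs to $\mathbb A$ and is optimal. Every optimal control has the same trajectory $\Z$.
\end{itemize}
\end{teo}

\begin{proof}
Let $\varphi$ be any mild solution; there is one by Theorem \ref{exist}. The integrand in \eqref{fund} is nonnegative. Hence $J(t,z,u)\ge\varphi(t,z)$, with equality exactly when $u_s\in\Gamma(s,X^u_s,q_s)$ a.e.

Consider \eqref{CL} with $\varphi$ in place of $v$. By \eqref{envelope}, it is the fixed point equation of $\Phi$ for
\[
b(s,x,z)=\beta(s,x)+\sigma(s,x)\,\calH_q\big(s,x,q^\varphi(s,x,z)\big).
\]
This drift is deterministic and satisfies \eqref{blip}. Proposition \ref{forward} gives a unique solution, which is adapted to the filtration of $L$ and unique in law. The corresponding control $\hat u$ is predictable and makes the integrand in \eqref{fund} vanish. Thus $J(t,z,\hat u)=\varphi(t,z)$, and $\varphi=v$.

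This identifies every mild solution with $v$. The notion of mild solution depends on the noise only through its law, so i) follows. Part ii) and the assertions on \eqref{CL} have been proved along the way. Finally, by ii) and \eqref{envelope}, the trajectory of any optimal control is a fixed point of the same map $\Phi$, and so it equals $\Z$.
\end{proof}

\begin{obs}
Since \eqref{X} and \eqref{Zu} are equivalent, $(\hat u,X)$ is an optimal pair for the original problem \eqref{J}--\eqref{X}, on the given probability space and with the given noise.
\end{obs}

\begin{obs}
In case (A) the constants $N_1,C_1,C_2$ in the proof of Proposition \ref{key} do not depend on $L$. So in this case Theorem \ref{main} also holds when $\limsup_{r\downarrow0}r^2\ell(r)$ is finite but exceeds a constant determined by the other data. This covers integrable noise of index $1$ with sufficiently large intensity. We do not treat index $1$ with arbitrary intensity, nor singular kernels combined with a state dependent volatility.
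\end{obs}

\section{Two examples}

\subsection{Optimal consumption with jumps}
We modify the consumption model of \cite{DG} by letting the cash flow have jumps:
\[
X^u_\tau=z(\tau)+\int_0^\tau\sqrt{\tau-s}\,\Big\{\beta(s,X^u_s)\,ds+\sigma(s,X^u_s)\big[-u_s\,ds+dL_s\big]\Big\}.
\]
Here $L$ is a centered tempered stable process of index $\alpha\in(1,2)$, and the consumption rate takes values in $\calU=[0,\bar u]$. The cost is
\[
\E\left[\int_0^T\tfrac12(u_s-\bar u)^2ds+G(X^u_T)\right].
\]
We take $\beta,\sigma,G$ as in Hypothesis \ref{HC} i); in particular $G$ need not be convex. We are in case (M), and the only minimizer in the Hamiltonian is the projection of $\bar u+q$ onto $[0,\bar u]$. By Theorem \ref{main} there is a unique optimal consumption rate, namely
\[
\hat u_s=\operatorname{proj}_{[0,\bar u]}\Big(\bar u+\sigma(s,X_s)\,\big\langle\nabla v(s,\Z_{s-}),\sqrt{(\cdot-s)^+}\big\rangle\Big).
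\]
If $\sigma$ does not depend on the state, we may also take $L$ stable of index $\alpha\in(1,2)$, and replace the square root by the power $H-1/2$ for any $H>0$.

\subsection{Noise of finite variation}
Hypothesis \ref{HN} cannot be omitted, even for the constant kernel. The reason is the known formation of shocks in the Burgers equation with weak nonlocal dissipation \cite{ADV,KNS,DKSV}. We do not claim this phenomenon as new, but we give a direct proof in the present setting. It applies in particular to tempered stable noise of index $\alpha<1$.

Let $K(\tau,s)=1$ for $s<\tau$, $\beta=0$, $\sigma=1$, $R=u$, $\calU=[-B,B]$ and $F=u^2/(2B)$. Let $G$ be smooth, with $|G'|\le1$ and $G'(x)=-\operatorname{sign}x$ for $|x|\ge1$. Hypotheses \ref{HK} and \ref{HC} hold. We take for $\mathbb F$ the augmented filtration of $L$.

\begin{prop}
Suppose that $a=0$ and $\int|y|\,\nu(dy)<\infty$. If $B$ is large enough, there is a point $(t,z)$ at which the value function is not G\^ateaux differentiable in $z$.
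\end{prop}

\begin{proof}
We have $v(t,z)=f(t,z(T))$, where $f$ is the value function of the scalar problem with dynamics $dX=u\,ds+dL$. The function $f$ is continuous, and it is $1$-Lipschitz and semiconcave in $x$, uniformly in $t$. Suppose that it is everywhere differentiable in $x$. Then $f_x$ is jointly continuous, by semiconcavity. Hence so is the bounded function
\[
\mathcal If(t,x)=\int\big[f(t,x+y)-f(t,x)-yf_x(t,x)\big]\nu(dy).
\]
Apply the dynamic programming principle on $[t,t+h]$, and the chain rule for paths of finite variation to $f(t+h,\cdot)$. Letting $h\downarrow0$ shows that the right derivative of $f$ in time is $\frac B2f_x^2-\mathcal If$. This is continuous, so $f$ is a $C^1$ solution of the HJB equation.

The equation $dX=-Bf_x(s,X)\,ds+dL$, $X_t=x$, has a weak solution, because its drift is bounded and continuous. By the chain rule, the control $-Bf_x(s,X_{s-})$ costs exactly $f(t,x)$. The same control process costs at least $f(t,x+h)$ when the state starts from $x+h$. Differentiating at $h=0$, we obtain
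\begin{equation}\label{rep}
f_x(t,x)=\E\,G'(X_T).
\end{equation}
In particular $f_x\to-1$ as $x\to+\infty$, uniformly in $t$. Therefore
\[
M(t)=\sup\{f_x(t,x):x\ge Bt/4\}
\]
is a continuous function of $t$.

For a L\'evy process of finite variation, $L_s/s$ has a finite limit almost surely as $s\downarrow0$ \cite[Theorem 43.20]{Sato}. So for $B$ large we have $BT\ge4$ and
\[
\mathbb P\big(|L_s|\le Bs/4\text{ for all }s\le T\big)\ge7/8 .
\]
Then $M(T)=-1$. Suppose that $M\le-1/2$ on $[t,T]$, and take $x>Bt/4$. As long as $X_s>Bs/4$, the drift of $X$ is at least $B/2$. On the event that $|L_s-L_t|\le B(s-t)/4$ for all $s\in[t,T]$, it follows that $X_s\ge x+B(s-t)/4$ on $[t,T]$, and thus $X_T\ge1$. By \eqref{rep}, $M(t)\le-7/8+1/8=-3/4$.

By continuity, $M\le-3/4$ on all of $[0,T]$, and in particular $f_x(0,0)\le-3/4$. The same argument in the region $x\le-Bt/4$ gives $f_x(0,0)\ge3/4$. This is a contradiction.
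\end{proof}

\end{document}
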